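# The Price of Certainty in PageRank

Claude

*Autonomous unpublished manuscript*

**Abstract.** An algorithm that never errs about PageRank must explore a certificate for its answer. Can it find one nearly as small as the best? We study this question for neighbourhood queries and a constant damping factor, when the algorithm knows an upper bound $N$ on the number $n$ of nodes.

For unnormalized scores the answer is yes. If $N\ge 2n$ and $\epsilon\le1$, a Las Vegas algorithm certifies the score of any node of any directed graph within a factor $1+\epsilon$, at an expected cost $O(\log n)$ times the size of the smallest certificate for a factor $1+\Omega(\epsilon)$. On graphs with $O(n)$ arcs, any $N\ge n$ suffices. The ratio $\log n$ is optimal, and it becomes polynomial without randomization or without the slack in accuracy.

For rankings the answer is no. Instances with a nine-node certificate can require $\Omega(n^{2/3})$ queries when $N=2n$, and $\Omega(n)$ when no bound is known. Nevertheless, if $N=O(n)$, two nodes whose scores have ratio $\rho$ can be ranked without error using $\tilde O(n/\rho^{1/4})$ expected queries, or $\tilde O(n/\rho^{1/3})$ if random jumps are available. Both bounds are optimal up to logarithmic factors, while deterministic algorithms need $\Omega(n)$ queries even for $\rho=\Theta(n)$.

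## 1 Introduction

Imagine that a few well-chosen pages would prove that one web page outranks another, or that its score lies in a narrow interval. How long does it take to find such a proof by following links?

Bressan, Peserico and Pretto [5] introduced the proofs of the first kind under the name *ranking subgraphs*. They showed that every execution of an always-correct algorithm must visit one, so the smallest ranking subgraph gives a lower bound for each individual instance. We ask whether lower bounds of this type can be attained. We allow the algorithm one piece of global information that [5] withholds, namely an upper bound $N$ on the number $n$ of nodes. Without such a bound, certifying an unnormalized score requires visiting every ancestor of the target.

Our main result is that the lower bound for scores can be attained up to a logarithmic factor. We give a Las Vegas algorithm that only follows links and whose expected cost is $O(\log n)$ times the size of the smallest certificate, where the certificate's error must be smaller than the algorithm's by a constant factor. This holds on every directed graph when $N\ge2n$, and on graphs with $O(n)$ arcs even when $n$ is known exactly. No Las Vegas algorithm has ratio $o(\log n)$, even with random jumps. The ratio is $\Omega(n)$ for deterministic algorithms, and $\Omega(\sqrt n/\log n)$ if the two errors must be equal.

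Rankings behave differently. A ranking subgraph with nine kernel nodes may exist while $\Omega(n)$ queries are needed to find any, and knowing $N=2n$ still leaves instances that need $\Omega(n^{2/3})$. So ranking and scoring, which obey the same worst-case bounds in [5], are far apart instance by instance.

The algorithm for scores still helps with rankings. Without a size bound, an error-free comparison can take $n-o(n)$ queries even when the scores differ by a polynomial factor [5]. With $N=O(n)$, we show that scores with ratio $\rho$ can be compared at cost $n/\rho^{1/4}$ using links alone and $n/\rho^{1/3}$ using jumps as well. Both are tight up to a factor $O(\sqrt{\log n})$, and deterministic algorithms remain linear. Once the size is roughly known, randomization and global access therefore both matter to algorithms that never err.

**Motivations and Related Work.** Chen, Gan and Suel [7] began the study of local PageRank estimation through a server that returns the neighbours of a node. Bar-Yossef and Mashiach [3] proved worst-case lower bounds of $\Omega(n)$ for deterministic and $\Omega(\sqrt n)$ for randomized algorithms. These were strengthened in [5], which also shows that approximating the smallest ranking subgraph within $o(\log n)$ is NP-hard.

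Later progress on directed graphs mostly concerns algorithms that may fail. With neighbourhood queries and jumps, $\tilde\Theta(n^{2/3})$ queries are necessary and sufficient [6], and the adjacency-list model was settled in [12]. In the latter model, Thorup and Wang [11] prove that bidirectional estimation is instance-optimal up to polylogarithmic factors on a class that includes all sparse graphs. Bertram et al. [4] give an instance-optimal algorithm for Personalized PageRank, for unknown $n$ or sparse graphs. These results concern Monte Carlo estimates and are not comparable with ours. We know of no earlier algorithm that competes with PageRank certificates under neighbourhood queries.

The closest algorithm with certain error bounds is the backward push of Andersen et al. [1], from which we take the idea of lowering a threshold on unexplored contributions. It reads the outdegree of each parent of each node it processes. Under neighbourhood queries this costs one query per parent, whereas querying a few *common children* may show that all those parents are harmless. Finding such children is a covering problem with hidden sets, of the kind studied by Sen and Muralidhara [10].

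To solve one such problem we adapt the LearnOrCover method of Gupta, Kehne and Levin [8, 9], and the idea behind Lemma 4 is theirs. What is new is the reduction. PageRank certification becomes a sequence of multicover problems, each revealed by solving the previous one, whose costs form a geometric series dominated by a single certificate.

**Organization of the Paper.** Section 2 recalls PageRank, and Section 3 defines the model and its certificates. Section 4 treats scores and Section 5 treats rankings. The proofs are in the Appendix.

## 2 PageRank

Let $G$ be a directed graph on $n$ nodes, with self-loops allowed and no parallel arcs. Write $\mathrm{out}(x)$ for the set of children of $x$, and $d(x)=|\mathrm{out}(x)|$. Let $M(x,z)=1/d(x)$ if $x\to z$, and $M(x,z)=0$ otherwise. The damping factor $\alpha\in(0,1)$ is fixed, and hidden constants may depend on it. We write $\log$ for $\log_2$.

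At each step a *walk* stops with probability $1-\alpha$, and otherwise moves to a random child. As in [5], a walk that tries to leave a childless node is lost. For a target $v$, the *contribution* $c(x)\in[0,1]$ is the probability that a walk from $x$ stops at $v$. Thus
$$c=(1-\alpha)\mathbf 1_v+\alpha Mc. \tag{1}$$
The (unnormalized) *score* of $v$ is $S(v)=\sum_x c(x)$. It equals $n$ times the PageRank of $v$, lies in $[1-\alpha,n]$, and satisfies
$$S(v)=1-\alpha+\alpha\sum_{x\to v}S(x)/d(x). \tag{2}$$
We write $S$ when the target is clear. Primes denote the same quantities in another graph $G'$.

## 3 Graph Exploration, Certificates, and Problem Definition

### 3.1 Queries and Awareness

The query *links*$(x)$ returns all parents and children of an already discovered node $x$. Where it is allowed, the query *jump*$()$ returns a uniformly random node together with its links. Deterministic algorithms do not jump. An algorithm begins by querying its targets. Its *kernel* is the set of nodes whose links it has obtained, and its *cost* is its number of queries.

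The algorithm is given a number $N\ge n$. A Las Vegas algorithm must halt almost surely, with a correct answer, on every graph with at most $N$ nodes. The setting of [5] is $N=\infty$, and elsewhere $N$ is finite. The case $N=n$ amounts to knowing $n$ exactly, since adding isolated nodes does not change scores.

### 3.2 Certificates

The *score problem* asks for a number $L$ with $L\le S(v)\le(1+\epsilon)L$. The *ranking problem* with tolerance $\epsilon\ge0$ asks for an order of two targets, where $u\succ v$ is correct if $(1+\epsilon)S(u)\ge S(v)$. Tolerance $0$ is *exact* ranking.

**Definition 1.** Let $K$ be a set of nodes of $G$ containing the targets. A graph $G'$ is *compatible* with $K$ if it has at most $N$ nodes and every node of $K$ has the same parents and children in $G'$ as in $G$.

**Definition 2.** The set $K$ is an *$\epsilon$-certificate* for $v$ if the scores of $v$ in all compatible graphs lie within a factor $1+\epsilon$ of each other. We write $r_\epsilon$ for the least size of such a set. The set $K$ is a *ranking certificate* if one order of the targets is correct in all compatible graphs.

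For $N=\infty$, ranking certificates correspond to the kernels of the ranking subgraphs of [5]. As observed there, an execution that has positive probability on $G$ also has positive probability on every graph compatible with its kernel. Hence a Las Vegas algorithm can stop only when its kernel is a certificate. In particular, even an algorithm designed for $G$ pays at least $r_\epsilon$ for the score problem.

## 4 Certifying Scores

We first describe certificates by one observable quantity (Subsection 4.1). We then give the algorithm (Subsection 4.2) and the lower bounds on its competitive ratio (Subsection 4.3).

### 4.1 Leverage

Following [5], let $c_K(x)$ be the probability that a walk from $x$ stops at $v$ and visits only nodes of $K$. Then $c_K$ vanishes outside $K$ and satisfies (1) on $K$. It grows with $K$, and it is the same in all compatible graphs. The *kernel score* $L_K=\sum_x c_K(x)$ is a lower bound on the score in each of them.

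The *leverage* of a node $w\notin K$ with a child in $K$ is the average of $c_K$ over $\mathrm{out}(w)\cap K$. Let $\Lambda(K)$ be the largest leverage, or $0$ if there is no such node. Small leverage guarantees a small error.

**Lemma 1.** *Let $v\in K_0\subseteq K$, and let $G'$ be compatible with $K$. If $(M'c_{K_0})(w)\le\theta$ for all $w\notin K$, where $\theta\ge0$, then*
$$\|c'-c_K\|_\infty\le\alpha\big(\theta+\|c'-c_{K_0}\|_\infty\big).$$
*For $K_0=K$ this gives $\|c'-c_K\|_\infty\le\alpha\theta/(1-\alpha)$, and in that case one can always take $\theta=\Lambda(K)$.*

Conversely, a certificate must have small leverage.

**Lemma 2.** *Let $K$ be an $\epsilon$-certificate.*

1. *If $N\ge2n$, then $\Lambda(K)\le 2\epsilon S/(\alpha^2N)$.*
2. *If $G$ has at most $\bar dn$ arcs and $|K|\le\delta n$, where $\delta=\frac{\alpha(1-\alpha)}{16(2\bar d+1)}$, then $\Lambda(K)\le 8(2\bar d+1)\epsilon S/(\alpha^2n)$.*

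### 4.2 The Algorithm

There are two ways to deal with a node of high leverage. We can query it, or we can query enough of its children to prove that its outdegree is large. Our algorithm does both, in phases.

Put $\beta=(1+\alpha)/2$ and $\theta_j=(1-\beta)\beta^{j-1}$. At the start of phase $j$, every node $w$ receives the *demand*
$$b(w)=\frac1{\theta_j}\sum_{z\in\mathrm{out}(w)}c_K(z).$$
Demands stay fixed during the phase, although $K$ grows. Let $a(w)=|\mathrm{out}(w)\cap K|$ for the current $K$, and call $w\notin K$ *deficient* if $a(w)<b(w)$. A deficient node has a child in $K$, so $b(w)>a(w)\ge1$. The algorithm can list the deficient nodes without further queries.

> **Explore$(v)$.** Query $v$ and set $K=\{v\}$. For $j=1,2,\dots$, compute the demands, set all weights $y(x)$ to $0$, and repeat the following *round* while some node is deficient.
>
> 1. Choose a deficient node $w$ uniformly at random.
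> 2. Let $Y=1+\sum_x y(x)$. Independently choose a node $z$ with probability $y(z)/Y$, or no node with probability $1/Y$.
> 3. Query $w$. For each $x\in\mathrm{out}(w)\setminus K$, set $y(x)\leftarrow(1+1/b(w))\max\{y(x),1\}$.
> 4. Add $w$ to $K$. If $z$ was chosen and is not in $K$, query it and add it to $K$.

Whatever the random choices, each phase shrinks the error by a constant factor.

**Lemma 3.** *At the end of phase $j$, every compatible graph satisfies $\|c'-c_K\|_\infty\le\beta^j$, and hence $L_K\le S'\le L_K+N\beta^j$.*

To bound the length of a phase, say that a round adds $1/b(w)$ to the *load* of each node updated in step 3. Loads start at zero in every phase.

**Lemma 4.** *Conditional on the history before a phase, the expected maximum load at its end is at most $4\log(4n)$.*

Let **Certify$(v,\epsilon,N)$** run Explore$(v)$ until a phase ends with $N\beta^j\le\epsilon L_K$, and then return $L_K$.

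**Theorem 1.** *Let $0<\epsilon\le1$ and $N\ge n$. Certify uses only* links *queries and always solves the score problem correctly.*

1. *If $N\ge2n$, its expected cost on every graph is at most $17\log(4n)\cdot r_{\kappa\epsilon}$, where $\kappa=\alpha^2(1-\alpha)^2/16$.*
2. *If $N<2n$ and $G$ has at most $\bar dn$ arcs, its expected cost is $O(\log n)\cdot r_{\kappa\epsilon}$, where $\kappa>0$ and the hidden constant depend only on $\alpha$ and $\bar d$.*

There can be logarithmically many phases, each with a logarithmic loss, so one might expect two logarithmic factors. The second disappears because a certificate meets the demands of early phases many times over. Each early round whose node $w$ lies outside the certificate places a large load on it, and Lemma 4 leaves room for few such rounds.

### 4.3 Lower Bounds

The logarithm, the randomization and some slack in accuracy are all necessary.

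**Theorem 2.** *The following hold with $N=2n$, and the Las Vegas algorithms may use jumps.*

1. *Fix $\epsilon,\epsilon'>0$. For every $k\ge1$, every large $m$ and every Las Vegas algorithm with accuracy $\epsilon$, some instance with $n=\Theta(km)$ and $r_{\epsilon'}=O(k)$ has expected cost $\Omega(k\log m)$.*
2. *Fix $\epsilon,\epsilon'>0$. For every deterministic algorithm with accuracy $\epsilon$, there are arbitrarily large instances with $r_{\epsilon'}=O(1)$ and cost $\Omega(n)$.*
3. *For infinitely many $n$ there is $\epsilon=\Theta(1)$, with $\epsilon\le1$, such that every Las Vegas algorithm with accuracy $\epsilon$ has expected cost $\Omega(\sqrt n)$ on some instance with $r_\epsilon=O(\log n)$.*

## 5 Certifying Rankings

Rankings admit no analogue of Theorem 1 (Subsection 5.1). Well-separated nodes can nevertheless be ranked at sublinear cost (Subsection 5.2), and our bounds for this are nearly optimal (Subsection 5.3).

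### 5.1 Ranking Subgraphs Can Hide

A score certificate must rule out every large unseen contribution, and this tells an explorer where to look. A ranking certificate may instead rest on one favourable path and ignore all the others.

**Theorem 3.** *Fix a tolerance $\epsilon\ge0$ and a Las Vegas ranking algorithm, which may use jumps. There are arbitrarily large instances with a nine-node certificate for the exact ranking on which the expected cost is $\Omega(n)$ if $N=\infty$. There are also such instances with expected cost $\Omega(n^{2/3})$ if $N=2n$.*

### 5.2 Exact Ranking at Sublinear Cost

To prove $u\succ v$ it suffices to separate the two scores by a threshold. For this we need a second bound on Explore, one that does not refer to certificates.

**Lemma 5.** *For $T\ge1-\alpha$, the expected number of rounds in phases $1,\dots,j$ that begin with $L_K<T$ is $O\big(\sqrt{nT\log n/\beta^j}\big)$.*

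Jumps give a faster way to prove that a score is large. Let **Sample$(u)$** start from $K=\{u\}$, repeatedly simulate a walk from a random node as in [2, 5], and add to $K$ the node where the walk stops, if any. Such samples are normally used for statistical estimates, but they also build a certain lower bound.

**Lemma 6.** *For $1-\alpha\le T\le S(u)/2$, Sample$(u)$ reaches kernel score $L_K\ge T$ after $O(nT/S(u))$ expected queries.*

Running these procedures side by side gives the following.

**Theorem 4.** *Let $N=O(n)$, and let $\rho\ge1$ be the ratio of the larger target score to the smaller. Without knowing $\rho$, a Las Vegas algorithm can rank the two targets exactly at expected cost*
$$O\!\left(\frac{n\sqrt{\log n}}{\rho^{1/4}}\right)\ \text{without jumps},\qquad O\!\left(\frac{n(\log n)^{1/3}}{\rho^{1/3}}\right)\ \text{with jumps}.$$

### 5.3 Lower Bounds

Both exponents are optimal, and randomization is essential.

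**Theorem 5.** *There is a constant $\rho_0$ such that the following hold for all large $m$ and all $\rho\in[\rho_0,m]$. The instances have $n=\Theta(m)$ and $N=2n$.*

1. *Every Las Vegas algorithm for exact ranking has expected cost $\Omega(n/\rho^{1/3})$ on some instance with score ratio $\Theta(\rho)$.*
2. *Without jumps, the bound rises to $\Omega(n/\rho^{1/4})$.*
3. *Every deterministic algorithm for exact ranking has cost $\Omega(n)$ on some instance with score ratio $\Theta(n)$.*

## 6 Conclusions

In practice, our results say that a generous bound on the size of a graph suffices to obtain guaranteed score intervals at nearly the least possible query cost, up to a constant factor in their width. No global access is needed. The crawler must, however, follow links forwards as well as backwards, because a page that contributes nothing to the target may be the cheapest evidence that many other pages contribute little.

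On the theoretical side, two questions remain. Theorem 1 does not cover dense graphs with $N<2n$, where a small kernel can limit how the unexplored nodes redirect their scores. We also do not know whether the exponent $2/3$ in Theorem 3 can be raised.

## A Appendix

### A.1 Proof of Lemma 1

Let $E=\|c'-c_{K_0}\|_\infty$, and recall that $c_{K_0}\le c_K\le c'$. For $x\in K$, subtracting the two instances of (1) gives
$$c'(x)-c_K(x)=\alpha\big(M'(c'-c_K)\big)(x)\le\alpha E.$$
For $w\notin K$,
$$c'(w)=\alpha(M'c_{K_0})(w)+\alpha\big(M'(c'-c_{K_0})\big)(w)\le\alpha(\theta+E).$$
Finally, $(M'c_K)(w)\le\Lambda(K)$, because $w$ has the same arcs into $K$ in both graphs and $d'(w)$ is at least their number. ∎

### A.2 Proof of Lemma 2

The scores in any two compatible graphs differ by at most $\epsilon S$. Assume $\Lambda=\Lambda(K)>0$, and let $w$ attain it.

*Part 1.* Delete the arcs from $w$ to nodes outside $K$. The result is compatible, and in it $w$ contributes at least $\alpha\Lambda$. Now add $N-n\ge N/2$ new nodes whose only child is $w$. This graph is also compatible, and its score is larger by at least $\alpha^2\Lambda N/2$.

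*Part 2.* At least $n/2$ nodes have outdegree at most $2\bar d$. Since $|K|+1\le n/4$, a set $X$ of at least $n/4$ of them avoids $K\cup\{w\}$. Delete all arcs between nodes outside $K$, and then add an arc from each node of $X$ to $w$. The score becomes at least
$$L_K+\frac{\alpha^2\Lambda n}{4(2\bar d+1)}.$$
Alternatively, add to $G$ all arcs between nodes outside $K$, including self-loops. Every $x\notin K$ then has $(M'c_K)(x)\le\Lambda|K|/(n-|K|)\le2\delta\Lambda$. By Lemma 1 the score is at most
$$L_K+\frac{2\alpha\delta\Lambda n}{1-\alpha}=L_K+\frac{\alpha^2\Lambda n}{8(2\bar d+1)}.$$
Both graphs are compatible, and subtracting the bounds gives the claim. ∎

### A.3 Proof of Lemma 3

Let $K_j$ be the kernel after phase $j$, with $K_0=\{v\}$. The claim is trivial for $j=0$.

When phase $j$ ends, every $w\notin K_j$ has $b(w)\le a(w)$. Hence $(M'c_{K_{j-1}})(w)\le\theta_j$ in any graph compatible with $K_j$. Such a graph is also compatible with $K_{j-1}$. Lemma 1 and induction give
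$$\|c'-c_{K_j}\|_\infty\le\alpha(\theta_j+\beta^{j-1})\le(1-\beta+\alpha)\beta^{j-1}=\beta^j.\qquad∎$$

### A.4 Proof of Lemma 4

Since $1+t\ge2^t$ on $[0,1]$, every load is at most $\log Y_{\rm end}$, where $Y_{\rm end}$ is the final value of $Y$. We show that $Y$ grows quickly only when the deficiencies shrink quickly. The phase has at most $n$ rounds. Within a round, unmarked quantities refer to its beginning and a superscript $+$ to its end. Define
$$X=\frac{1}{b(w)\,Y}\sum_{x\in\mathrm{out}(w)\setminus K}y(x).$$

*Growth of the weights.* Suppose that $m$ nodes have positive weight and that $k$ more acquire it in this round. Then $Y\ge1+m$ and $Y^+\le Y+XY+2k$, so
$$\frac{Y^+}{Y}\le1+X+\frac{2k}{1+m}\le e^X\left(\frac{1+m+k}{1+m}\right)^2.$$
Multiplying over the rounds gives
$$\ln Y_{\rm end}\le\sum X+2\ln(n+1). \tag{3}$$

*Decrease of the deficiencies.* Let $\mathcal D$ be the set of deficient nodes, which can only shrink during the phase. Put
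$$\Phi=\sum_{x\in\mathcal D}\left(2-\frac{a(x)}{b(x)}\right),\qquad\text{so that}\quad|\mathcal D|\le\Phi\le2|\mathcal D|.$$
No term of $\Phi$ ever increases. Adding a new node $z$ to $K$ lowers the term of each deficient parent $x$ of $z$ by at least $1/b(x)$. This remains true if the term disappears, because it exceeded $1>1/b(x)$. Conditional on the past, therefore,
$$\mathbb E[\Phi-\Phi^+]\ \ge\ \sum_{z\notin K}\frac{y(z)}Y\sum_{x\in\mathcal D:\,x\to z}\frac1{b(x)}\ =\ |\mathcal D|\,\mathbb E[X]\ \ge\ \frac\Phi2\,\mathbb E[X].$$

Initially $\Phi\le2n$, and $\Phi\ge1$ at the beginning of every round. The ratio $(\Phi-\Phi^+)/\Phi$ is at most $\ln(\Phi/\Phi^+)$ in every round but the last, and at most $1$ in the last. These ratios thus sum to at most $1+\ln(2n)$, whence $\mathbb E\sum X\le2+2\ln(2n)$. By (3),
$$\mathbb E\ln Y_{\rm end}\le2+4\ln(2n)\le4\ln(4n).\qquad∎$$

### A.5 Proof of Theorem 1

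Correctness follows from Lemma 3. Let $J$ be the least integer with $N\beta^J\le\epsilon S/2$; note that $J\ge1$. After phase $J$ we have $L_K\ge S/2$, so Certify stops by then.

*Part 1.* Let $K^*$ be a $\kappa\epsilon$-certificate of size $r=r_{\kappa\epsilon}$. By Lemma 2,
$$\Lambda(K^*)\le\tau:=\frac{(1-\alpha)^2\epsilon S}{8N}. \tag{4}$$
The minimality of $J$ gives $\theta_J>(1-\alpha)\epsilon S/(4N)=2\tau/(1-\alpha)$. Hence, for $j\le J$,
$$\frac{2\tau}{\theta_j}\le(1-\alpha)\beta^{J-j}. \tag{5}$$

Consider a round of phase $j$ that chooses $w\notin K^*$. At the beginning of the round, let $k$ be the number of children of $w$ in $K^*\setminus K$. The sum that defines $b(w)$ has at most $a(w)$ nonzero terms. By Lemma 1, the term of a child $z$ is at most $c(z)\le c_{K^*}(z)+\alpha\tau/(1-\alpha)$. Moreover, $w$ has at most $a(w)+k$ children in $K^*$, and by (4) the average of $c_{K^*}$ over them is at most $\tau$. Therefore
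$$\theta_j\,b(w)\le\tau\big(a(w)+k\big)+\frac{\alpha\tau\,a(w)}{1-\alpha}=\tau k+\frac{\tau\,a(w)}{1-\alpha}.$$
Using $a(w)<b(w)$ and (5), we obtain
$$\frac k{b(w)}\ge\frac{\theta_j}\tau-\frac1{1-\alpha}\ge\frac{\theta_j}{2\tau}.$$

The left side is the load that this round places on $K^*$. By Lemma 4, the expected total load on $K^*$ in one phase is at most $4r\log(4n)$. So the expected number of rounds with $w\notin K^*$, over all phases, is at most
$$4r\log(4n)\sum_{j=1}^J\frac{2\tau}{\theta_j}\le4r\log(4n)\,\frac{1-\alpha}{1-\beta}=8r\log(4n).$$
At most $r-1$ rounds choose $w\in K^*$, and every round makes at most two queries. The expected cost is thus at most $2r+16r\log(4n)\le17r\log(4n)$.

*Part 2.* Take $\kappa=\alpha^2(1-\alpha)^2/(128(2\bar d+1))$. If $r\le\delta n$, then Lemma 2 and $N<2n$ give (4), and the same argument applies. Otherwise the cost is at most $n<r/\delta$. ∎

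### A.6 Tools for the Lower Bounds

In all our constructions the targets have no children. A *sink* is a node with no children, and it is *private* if it has exactly one parent. An *orphan* has no parents. A *gate of width $D$* for a target is the target's only parent, and its other children are $D-1$ private sinks. All arcs are as described, with no others. We use two standard arguments.

*The hidden group.* Let $G_0,\dots,G_Q$ have the same nodes. Suppose $G_i$ differs from $G_0$ only in arcs within a group $B_i$, where $B_1,\dots,B_Q$ are disjoint. Fix the algorithm's coins and the outcomes of its jumps. Its first $\lfloor Q/2\rfloor$ queries on $G_0$ meet at most half of the groups, and it makes the same queries on $G_i$ whenever $B_i$ is not met. So, for uniformly random $i$, its first $\lfloor Q/2\rfloor$ queries on $G_i$ avoid $B_i$ with probability at least $1/2$.

*The deterministic adversary.* Let $W$ and $Z$ be disjoint sets of $m$ nodes. During the first $\lfloor m/2\rfloor$ queries of a deterministic algorithm, decide each pair $(w,z)\in W\times Z$ when one of its nodes is first queried. The arc $w\to z$ is present if that node is $w$, and absent if it is $z$. Afterwards, make all undecided pairs arcs. In the resulting graph, at least $m/2$ nodes of $Z$ are children of every node of $W$. Yet throughout those queries, some unqueried $w\in W$ has no queried child in $Z$.

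### A.7 Proof of Theorem 2

*Construction for parts 1 and 2.* Choose integers $C>\max\{4,\,2\epsilon/(\alpha^3(1-\alpha))\}$ and $B\ge2C/((1-\alpha)\epsilon')$. Give $v$ a gate $g$ of width $D=km$. For $i=1,\dots,k$, block $i$ consists of a set $W_i$ of $m$ parents of $g$ and a set $Z_i$ of $m$ sinks, with some arcs from $W_i$ to $Z_i$. Add isolated nodes so that $n=CD$. Then $c(g)=\alpha(1-\alpha)/D$ and $S\le2$. We need two facts.

(a) *For every $w\in W_i$, an $\epsilon$-certificate contains $w$ or a child of $w$ in $Z_i$.* Otherwise $w$, or $g$ if $g\notin K$, has leverage at least $\alpha(1-\alpha)/D$. But Lemma 2 bounds the leverage by $2\epsilon/(\alpha^2CD)$, which is smaller.

(b) *If each $Z_i$ contains a set $T_i$ of $B$ common children of $W_i$, then $r_{\epsilon'}\le Bk+2$.* Indeed, $K=\{v,g\}\cup\bigcup_iT_i$ has $\Lambda(K)=c(g)/(B+1)$. Lemma 1 then gives $S'-L_K\le2C/B\le\epsilon'L_K$ in every compatible graph.

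*Part 1.* Independently in each block, choose a uniformly random $B$-subset $T_i\subseteq Z_i$. Include all arcs from $W_i$ to $T_i$, and every other arc from $W_i$ to $Z_i$ independently with probability $1/2$. Put $q=\lfloor(\log m)/(2B)\rfloor$. Fix the algorithm's coins, its jumps, and all blocks other than $i$. Repeated queries reveal nothing, so we count distinct nodes.

For $t\le q$, let $\sigma$ be a possible sequence of answers to the first $t-1$ queries in block $i$. It determines the next node $z_\sigma$ queried there, if any. Let $p_\sigma$ be the probability of $\sigma$ when *all* pairs in $W_i\times Z_i$ are decided by fair coins. If $T$ avoids the nodes queried in $\sigma$, then $\sigma$ reveals at most $qB$ pairs of $W_i\times T$. Hence
$$\Pr[\sigma\mid T_i=T]\le2^{qB}p_\sigma\le\sqrt m\,p_\sigma .$$
A random $T$ contains $z_\sigma$ with probability at most $B/m$. Summing over $T$, $\sigma$ and $t$, the first $q$ queries in the block meet $T_i$ with probability at most $qB/\sqrt m=o(1)$.

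Next, fix $T_i$ and a set of at most $q$ nodes of $Z_i\setminus T_i$. The number of nodes of $W_i$ with no child in this set is binomial with mean at least $\sqrt m$. By a Chernoff bound, for large $m$ it is at most $q$ with probability at most $e^{-\sqrt m/8}$. There are at most $(m+1)^q$ such sets, so with probability $1-o(1)$ the number exceeds $q$ for all of them.

Thus, with probability $1-o(1)$, condition (a) fails as long as at most $q$ nodes of the block have been queried. Summing over the blocks, the expected cost is at least $(1-o(1))kq$. Some instance attains this bound, and (b) applies to every instance.

*Part 2.* Take $k=1$ and $m\ge2B$, and use the deterministic adversary on $W_1$ and $Z_1$. Then (b) applies, while (a) fails during the first $\lfloor m/2\rfloor$ queries.

*Part 3.* For a large integer $s$, let $m=s^2$, $n=3m$ and $\ell=\lceil\log_{1/\alpha}N\rceil$. Take a path of $\ell$ arcs from a node $g$ to $v$. Write $L_0\in[1-\alpha,1]$ for the total contribution of its nodes, and $\gamma=c(g)=(1-\alpha)\alpha^\ell$. Then $\alpha(1-\alpha)\le N\gamma\le1-\alpha$.

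Give $g$ a set $W$ of $m$ parents, each with one private sink. Divide these parents, with their sinks, into $s$ equal groups. In one uniformly random group, redirect all $s$ parents from their own sinks to a single sink $z^*$ of that group. Pad with isolated nodes. Define
$$A=L_0+m\alpha\gamma+(N-m-\ell-1)\alpha^2\gamma,\qquad \mu=\alpha\min\{1/2,\,1-\alpha\},$$
and choose $\epsilon$ so that $(1+\epsilon)L_0=A-\mu s\gamma$. Then $\epsilon\le N\gamma/L_0\le1$ and $\epsilon=\Omega(1)$.

The path together with $z^*$ is an $\epsilon$-certificate. To see this, consider any compatible graph. A walk from outside the path must enter it at $g$, so every node outside the path contributes at most $\alpha\gamma$. Nodes outside both the path and $W$ contribute at most $\alpha^2\gamma$. Each parent of $z^*$ has one child of contribution $\gamma$, one of contribution $0$, and possibly others of contribution at most $\alpha\gamma$. It therefore contributes at most $\alpha\gamma\max\{1/2,\alpha\}=(\alpha-\mu)\gamma$. So the score lies in $[L_0,A-\mu s\gamma]$, and $r_\epsilon\le\ell+2$.

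Suppose now that the algorithm stops after $q\le s/2$ queries that avoid the special group. We build two compatible graphs.

- In the first, delete every arc from $W$ to a sink if neither endpoint was queried. At least $m-q$ nodes of $W$ now have $g$ as their only child; let $w_0$ be one of them. Add $N-n$ nodes, and let every unqueried node outside the path and $W$ point to $w_0$. The score is at least $A-2q\gamma$.
- In the second, let every unqueried node of $W$ point to the same $n$ new sinks. The score is at most $L_0+(q+1)\gamma$.

Correctness requires $A-2q\gamma\le A-\mu s\gamma+2(q+1)\gamma$, that is, $q\ge(\mu s-2)/4$. By the hidden group argument, the cost is $\Omega(s)$ with probability at least $1/2$. ∎

### A.8 Proof of Theorem 3

The construction has parameters $Q$, $D$ and $t$. Give $u$ and $v$ gates $g_u$ and $g_v$ of width $D$. A node $h$ has $Q$ orphan parents and the children $x_0,\dots,x_Q$. Add the path $x_0\to y_0\to g_v$. The gate $g_u$ has parents $y_1,\dots,y_Q$, each with $t$ private sinks. For $j\ge1$, group $j$ consists of $x_j$, $y_j$ and the sinks of $y_j$. In one uniformly random group $i$, delete the arcs to the sinks and add $x_i\to y_i$.

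The set $\{h,x_0,y_0,g_v,v,x_i,y_i,g_u,u\}$ certifies the exact ranking. Indeed, in any compatible graph, (2) gives in turn
$$S'(x_i)=S'(x_0),\quad S'(y_i)=S'(y_0),\quad S'(g_u)\ge S'(g_v),\quad S'(u)\ge S'(v).$$

With probability at least $1/2$, the first $\lfloor Q/2\rfloor$ queries avoid group $i$. In that case the following two graphs, each with $p\le N-n$ new nodes, are compatible with the kernel.

- Let the new nodes point to $y_i$. Then $S'(u)\ge(1-\alpha)\alpha^3p/D$ and $S'(v)\le6$.
- Delete $x_i\to y_i$, and let the new nodes point to an unqueried parent of $h$. Then
$$S'(u)\le3+\frac Q{(t+1)D},\qquad S'(v)\ge\frac{(1-\alpha)\alpha^6p}{(Q+1)D}.$$

If $N=\infty$, take $t=0$, $D=1$ and $p$ large. Each order is then wrong in one of the two graphs, and $Q=\Theta(n)$.

If $N=2n$, take $Q=s^2$, $D=s$, $t=Cs$ and $p=n$, where $C$ is an integer constant and $s$ is large. Then $n=\Theta(s^3)$ and $p\ge Cs^3$. In the first graph $S'(u)=\Omega(s^2)$. In the second, $S'(u)\le4$ and $S'(v)\ge(1-\alpha)\alpha^6C/2$. For $C$ large enough in terms of $\alpha$ and $\epsilon$, each order is again wrong in one graph, and $Q=\Theta(n^{2/3})$.

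In both cases the expected cost is $\Omega(Q)$ for some $i$. ∎

### A.9 Proof of Lemma 5

Consider phase $i\le j$. Put $\gamma=\sqrt{n\theta_i\log(4n)/T}$ and $R=\sqrt{nT\log(4n)/\theta_i}$, so that
$$R=\frac{n\log(4n)}\gamma=\frac{T\gamma}{\theta_i}\ge1.$$
If $\gamma<2$, the phase has at most $n=O(R)$ rounds. Otherwise we distinguish two kinds of round.

A round with $d(w)\ge\gamma b(w)$ adds $(d(w)-a(w))/b(w)\ge\gamma-1\ge\gamma/2$ to the total load of all nodes. By Lemma 4, the expected number of such rounds is at most $8n\log(4n)/\gamma=8R$.

A round with $d(w)<\gamma b(w)$ raises $L_K$ by at least
$$c_{K\cup\{w\}}(w)\ge\frac{\alpha\theta_ib(w)}{d(w)}>\frac{\alpha\theta_i}\gamma.$$
At most $1+R/\alpha$ such rounds begin with $L_K<T$.

The values of $R$ grow geometrically with $i$, so summing over $i\le j$ gives the claim. ∎

### A.10 Proof of Lemma 6

Let $f(z)=\alpha(Mc_K)(z)\le1$ for $z\notin K$, and $f(z)=0$ for $z\in K$. By (1), $c-c_K=\alpha M(c-c_K)+f$. The column of $(I-\alpha M)^{-1}$ indexed by $z$ sums to $S(z)/(1-\alpha)$. Hence
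$$\sum_z S(z)f(z)=(1-\alpha)\big(S(u)-L_K\big),$$
which is the identity behind the subgraph estimators of [6].

A walk from a random node stops at $z$ with probability $S(z)/n$, and adding $z$ to $K$ raises $L_K$ by at least $f(z)$. Credit the walk with $f(z)$. While $L_K<T$, the conditional expected credit of the next walk is at least $(1-\alpha)S(u)/(2n)$. The total credit, up to and including the walk that reaches $T$, is at most $T+1$.

The expected number of walks is therefore at most $2n(T+1)/((1-\alpha)S(u))$. Conditional on the past, each walk costs $O(1)$ queries in expectation. ∎

### A.11 Proof of Theorem 4

Run Explore on each target and, if jumps are allowed, also run Sample on each target. The runs keep separate kernels and take turns making one query. Their kernel scores give lower bounds, and completed phases give upper bounds by Lemma 3. Stop as soon as a lower bound for one target reaches an upper bound for the other. The answer is then always correct.

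A run of Explore with $\Lambda(K)>0$ eventually enlarges $K$, since $\theta_j\to0$. Once $\Lambda(K)=0$ it knows the exact score by Lemma 1, and we end that run. The algorithm thus always stops within $O(n)$ queries, even in a tie.

Say $S(u)=\rho S(v)$, and let $T$ be any number with $4S(v)\le T\le S(u)/2$. It is used only in the analysis.

For $v$, take the first $j$ with $N\beta^j\le T/2$. After phase $j$, the upper bound on $S(v)$ is below $T$. Lemma 5, applied with the threshold $2S(v)$, which is never reached, shows that this takes $O\big(n\sqrt{S(v)\log n/T}\big)$ expected queries.

For $u$, take the first $j$ with $n\beta^j\le S(u)/2$. By Lemma 3, the kernel score reaches $T$ by the end of phase $j$. By Lemma 5, it does so after $O\big(n\sqrt{T\log n/S(u)}\big)$ expected queries. By Lemma 6, Sample$(u)$ reaches $T$ after $O(nT/S(u))$ expected queries.

Interleaving loses only a constant factor. Without jumps, choose $T=\sqrt\rho\,S(v)$, which is admissible for $\rho\ge16$. With jumps, choose $T=(\rho^2\log n)^{1/3}S(v)$, which is admissible for $\rho\ge8\log n$. These choices give the stated bounds. For smaller $\rho$, the bound $O(n)$ suffices. ∎

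### A.12 Proof of Theorem 5

*Construction for parts 1 and 2.* Let $C$ be a large constant. Put $t=\lceil C\rho^{1/3}\rceil$ in part 1 and $t=\lceil C\rho^{1/4}\rceil$ in part 2, and let $Q=\lceil m/t\rceil$. For large $m$ we have $2\le t\le Q\le2m/t$. It suffices to prove a lower bound of $\Omega(Q)$.

Give $v$ a gate of width $\lceil Q/t\rceil\le4m/t^2$. This gate has $Q$ parents, each with $t-1$ private sinks, so $S(v)\le3$. After at most $Q/2$ queries, one of these parents and all its sinks are unqueried. Delete its arcs to the sinks and give it $m$ new parents. This preserves compatibility and yields
$$S'(v)\ge(1-\alpha)\alpha^3t^2/4. \tag{6}$$

In a separate component, give $u$ a gate $g$ of width $\lceil m/\rho\rceil$. We complete this component below so that $S(u)=\Theta(\rho)$ and $2m\le n=O(m)$. For $\rho_0$ large, the only correct answer is then $u\succ v$. Since $N=2n$, a compatible graph can hold $2m$ new nodes.

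*Part 1.* Give $g$ a set of $m$ orphan parents. After at most $Q/2$ queries, let all the unqueried ones also point to the same $m$ new sinks. Then
$$S'(u)\le2+(Q/2+1)\frac\rho m\le2+\frac{2\rho}t\le t^2\left(\frac2{C^2}+\frac2{C^3}\right).$$
For large $C$ this is below (6). Making both changes reverses the ranking, so every certificate has more than $Q/2$ nodes.

*Part 2.* Give $g$ a set of $Q$ parents, each forming a group with its $t-1$ private sinks. Choose one of these parents uniformly at random, delete its arcs to the sinks, and give it $m$ orphan parents. Without jumps, the orphans cannot be discovered before the chosen parent is queried. The hidden group argument therefore applies, with the orphans isolated in $G_0$.

With probability at least $1/2$, the first $\lfloor Q/2\rfloor$ queries avoid both the chosen parent and the orphans. Deleting the orphans' arcs then preserves compatibility and gives
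$$S'(u)\le3+\frac{Q\rho}{tm}\le3+\frac{2\rho}{t^2}\le t^2\left(\frac3{C^2}+\frac2{C^4}\right).$$
For large $C$ this is again below (6), so the algorithm cannot yet stop.

*Part 3.* Let $W$ be a set of $m$ parents of $v$, let $Z$ be a set of $m$ sinks, and apply the deterministic adversary. Every node of $W$ ends with outdegree at least $m/2$, so $S(v)\le3$. Give $u$ a set of $\lfloor(1-\alpha)\alpha^2m\rfloor$ orphan parents, so that the score ratio is $\Theta(n)$.

During the first $\lfloor m/2\rfloor$ queries, some unqueried $w\in W$ has no queried child in $Z$. Delete its arcs to $Z$ and give it $n\ge2m$ new parents. In this compatible graph, $S'(v)\ge2(1-\alpha)\alpha^2m>S'(u)$ for large $m$. Hence the algorithm needs more than $\lfloor m/2\rfloor$ queries. ∎
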